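# The Price of Private Channel Statistics in Distributed Opportunistic Scheduling

Claude

*Autonomous unpublished manuscript*

***Abstract*—The DOC algorithm of Banchs, García-Saavedra, Serrano and Widmer deters selfish stations in Distributed Opportunistic Scheduling (DOS). It aims at proportional fairness, but approximates the probability of a successful contention by $1/e$. We ask how much of the resulting loss can be recovered when every station keeps its channel statistics private. We assume noiseless measurements of channel time, unverifiable transmission rates, a fixed ratio $K$ of transmission time to mini slot, and algorithms that settle at a fixed configuration. Exact proportional fairness is then unenforceable for every number of stations $N\ge2$. DOC's target point loses at most 1 in the sum of log throughputs, and this loss does not vanish with $N$. For channels satisfying a regularity condition, which includes Rayleigh fading, we give a randomized algorithm with expected loss at most $(c+o(1))/N$, where $c=(1-\lambda^2)^2/(32\lambda)$ and $\lambda=e/(e+K)$. No proper coalition can make all its members better off under it. No algorithm that deters single stations achieves a smaller constant on all regular classes of channels. If pairs of stations must also be unable to raise the product of their throughputs, the optimal worst-case loss tends to $(1-\sqrt\lambda)^2/2$, and a fixed success probability attains this limit.**

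## I. Introduction

In Distributed Opportunistic Scheduling (DOS) [2], the winner of a contention probes its channel and transmits only if the rate is high enough. Banchs et al. [1] designed an algorithm, DOC, that prevents stations from profiting by contending more often or by changing their thresholds. It gives every station the same *channel time*, and charges a fixed overhead for each successful contention.

The fixed overhead comes from approximating the success probability by $1/e$. In [1] this is a step in the optimization, but it also plays a strategic role. A station with a fixed budget and a fixed price per probe gains nothing by imitating a station whose channel fades differently. At the exact proportionally fair point, prices depend on the statistics of all stations, and imitation may pay. In this paper we determine how close to that point an algorithm can get when it must also deter imitation.

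The closest work on DOS is [1]. Its successor ADOS [3] retains the approximation, and GAS [4] enforces a given target in 802.11 networks. In mechanism design, Cole et al. [5] truthfully guarantee each agent a fraction $1/e$ of its proportionally fair utility. Strategy-proofness and efficiency are known to conflict in production economies [6] and to become nearly compatible in large markets [7], [8]. To our knowledge, these works do not give the optimal loss for a contention channel.

We borrow a balancing agent from [7], random priority from [8], and incremental cost sharing from [9]. Our arguments based on the envelope theorem [10] follow Holmström [11] and, for pairs, Schummer [12]. The lower bound uses integration by parts as in the van Trees inequality [13].

We measure loss by the gap in $\sum_i\ln r_i$, where $r_i$ is the throughput of station $i$. In the model of Section II, our contributions are:

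1) The gap of DOC's target point is at most 1 for all $N$ and all channels. For regular channels it is bounded away from zero as $N$ grows.
2) For every $N\ge2$, no algorithm is both exactly proportionally fair and selfishness-proof on all two-rate channels.
3) We propose DOR (*Distributed Opportunistic scheduling with Rebates*), whose gap on regular channels is $O(1/N)$ and which resists proper coalitions.
4) The order $1/N$ is optimal on every nondegenerate compact range of Rayleigh SNRs. The constant of DOR is optimal when the regularity requirement is relaxed after $N\to\infty$. Both lower bounds hold even for Bayesian equilibria.
5) Against pairs that pool their gains, DOC's target with $1/e$ replaced by $(1-1/N)^{N-1}$ has the asymptotically smallest worst-case gap.

Section II analyzes the exact optimum. Section III presents DOR and Section IV computes its gap. Section V proves the incentive properties and the lower bounds. Section VI compares the results numerically, and Section VII concludes.

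## II. Analysis and Optimal Configuration

### A. System Model

We use the model of [1], [2]. There are $N\ge2$ stations, mini slots last $\tau$, and transmissions last $\mathcal T=K\tau$. The rate $R_i\ge0$ has finite positive mean and is drawn independently at each probe.

Station $i$ contends with probability $p_i$ and transmits after a fraction $q_i$ of its successes. It does best by using a threshold, randomized at an atom if necessary. Let $L_i(q)$ be the integral over $[0,q]$ of the decreasing quantile function of $R_i$. With $p_{s,i}=p_i\prod_{j\ne i}(1-p_j)$,

$$r_i=\frac{Kp_{s,i}L_i(q_i)}{\Lambda},\qquad \Lambda=1+K\sum_jp_{s,j}q_j. \tag{1}$$

The game is repeated over intervals, and a station's payoff is the upper limit of its average throughput. As in the analysis of [1], measurements are noiseless. After each interval, everyone knows how often each station succeeded and how long it held the channel. Only station $i$ knows the distribution of $R_i$, and the others cannot verify its rates.

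An *algorithm* gives each station a strategy based on its identity, its own distribution, these observations, and a public random seed drawn before the game. When all stations follow it, $(\mathbf p,\mathbf q)$ must converge to an *operating point*. Thus, like [1], we study random access and exclude rotating schedules.

An algorithm is *selfishness-proof* on a class of channels if no station can raise its payoff by deviating, for any seed and any channels from the class. One available deviation is *imitation*: choosing $(p_i,q_i)$ as a station with another distribution would. It leads to the operating point of the imitated profile.

### B. Throughput Analysis

Define

$$t_i=\frac{Np_{s,i}(e+Kq_i)}{\Lambda},\qquad \varphi_i=\frac{e}{e+Kq_i}\in[\lambda,1],\qquad w_i=t_i\varphi_i, \tag{2}$$

where $\lambda=e/(e+K)$. Here $t_i$ is the channel time of [1], scaled so that DOC's target is 1. The *share* $\varphi_i$ is the part of it spent on probing. We call $(\mathbf t,\boldsymbol\varphi)$ an *allocation*. Eq. (1) becomes

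$$r_i=\frac{t_iG_i(\varphi_i)}{N},\qquad G_i(\varphi)=\frac{KL_i(q)}{e+Kq},\qquad q=\frac{e(1-\varphi)}{K\varphi}. \tag{3}$$

The function $G_i$ is continuous and concave, with $G_i(1)=0$ and $L_i'=G_i-\varphi G_i'$.

Let $\bar R_i^*$ be the threshold of [1], defined by $E(R_i-\bar R_i^*)^+=e\bar R_i^*/K$, and let $q_i^*=Prob(R_i\ge\bar R_i^*)$. Then

$$\bar R_i^*-G_i(\varphi)=\frac{K}{e+Kq}\int_{q_i^*}^{q}\big(\bar R_i^*-L_i'(x)\big)\,dx\ge0. \tag{4}$$

So $G_i$ attains its maximum $\bar R_i^*$ at the share $\theta_i$ corresponding to $q_i^*$, which we call the *preferred share*. Put

$$\ell_i(\varphi)=\ln\frac{\bar R_i^*}{G_i(\varphi)},\qquad m_k=\frac1N\sum_i\theta_i^k.$$

A channel is *$M$-regular* if $\ell_i(\varphi)\ge(\varphi-\theta_i)^2/M$ for all $\varphi$. By Eq. (4), this holds for some $M$ whenever the distribution function of $R_i$ is Lipschitz near $\bar R_i^*$. It therefore covers Rayleigh fading with Shannon rates, and any finite set of rates that does not contain $\bar R_i^*$.

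For $\mathbf w>0$ let

$$\Pi(u)=\prod_j(1+uw_j),\qquad C(\mathbf w)=\min_{u>0}\frac{\Pi(u)}u,\qquad S(\mathbf w)=\sum_jw_j-\frac{C(\mathbf w)}e.$$

The next lemma shows that $S$ is the channel time that the $1/e$ approximation leaves unassigned.

**Lemma 1.** *An allocation with $\mathbf t>0$ is produced by some configuration if and only if*

$$\omega:=N+S(\mathbf w)-\sum_it_i\ge0. \tag{5}$$

*Proof:* If $\mathbf t>0$, then $0<p_i<1$ for all $i$. The odds $p_i/(1-p_i)$ are proportional to $p_{s,i}$, so they equal $uw_i$ for some $u$. Hence $p_{s,i}=uw_i/\Pi(u)$ and $N/\Lambda=\Pi(u)/(eu)$. Eq. (2) also gives $\sum_i(t_i-w_i)=N-N/\Lambda$. Therefore

$$\sum_it_i=N+\sum_iw_i-\frac{\Pi(u)}{eu}, \tag{6}$$

which implies Eq. (5). Conversely, under Eq. (5) we can solve Eq. (6) for $u$, since $\Pi(u)/u$ is unbounded. The odds $uw_i$ and the $q_i$ of Eq. (3) then give $\Lambda=euN/\Pi(u)$, and hence the allocation. ■

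The minimizing $u$ is unique, and is characterized by $\sum_i\hat p_i=1$, where $\hat p_i=uw_i/(1+uw_i)$. We write $a_i(\mathbf w)=\partial S/\partial w_i$, and

$$e_N=(1-1/N)^{1-N},\qquad \epsilon_N=1-\frac{e_N}e=\frac1{2N}+O(N^{-2}).$$

The convexity in the next lemma is a form of a classical property of the collision channel [14].

**Lemma 2.** *(a) $S$ is convex and homogeneous of degree one, and $a_i\le1-e^{-\hat p_i}$. Moreover $S(\mathbf w)\ge\epsilon_N\sum_jw_j$, with equality when all $w_j$ are equal.*

*(b) If all $w_j$ lie in a fixed compact subset of $(0,\infty)$ and $N$ is large, the Hessian of $S$ has operator norm $O(1/N)$, and*

$$a_i=\frac{w_i}{\sum_jw_j}-\frac{\sum_jw_j^2}{2(\sum_jw_j)^2}+O(N^{-2}),\qquad S=\frac{\sum_jw_j^2}{2\sum_jw_j}+O(1/N). \tag{7}$$

*Proof:* Homogeneity follows by rescaling $u$. Differentiating at the minimizer gives

$$\partial_iC=\prod_{j\ne i}(1-\hat p_j)^{-1}\ge e^{1-\hat p_i},$$

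which bounds $a_i$. The arithmetic-geometric mean inequality gives $C\le e_N\sum_jw_j$, with equality for equal $w_j$.

Now move $\mathbf w$ in a direction $\mathbf v$, and let $\eta=u'/u$. The derivative of $\ln(1+uw_j)$ is $\gamma_j=u(1-\hat p_j)v_j+\hat p_j\eta$. As $\sum_j(1-\hat p_j)$ is constant, $\sum_j(1-\hat p_j)\gamma_j=0$. Equivalently, $\Gamma:=\sum_j\gamma_j=\sum_j\hat p_j\gamma_j$. Since $\partial_iC=Cu(1-\hat p_i)$,

$$C''=C\sum_i(\gamma_i-\hat p_i\eta)(\Gamma-\gamma_i)=C\big(\Gamma^2-\|\boldsymbol\gamma\|^2\big).$$

Jensen's inequality gives $\Gamma^2\le\|\boldsymbol\gamma\|^2$, so $S$ is convex.

In case (b), $u$ and every $\hat p_j$ are $O(1/N)$. Also

$$\eta=-\frac{u\sum_j(1-\hat p_j)^2v_j}{\sum_j\hat p_j(1-\hat p_j)}=O\big(\|\mathbf v\|/\sqrt N\big).$$

Thus $\|\boldsymbol\gamma\|=O(\|\mathbf v\|/N)$, and $C=O(N)$ gives the Hessian bound.

Finally, let $x_i=w_i/\sum_jw_j$. The condition $\sum_j\hat p_j=1$ yields $u\sum_jw_j=1+\|\mathbf x\|^2+O(N^{-2})$. Hence $\ln\partial_iC=1+\|\mathbf x\|^2/2-x_i+O(N^{-2})$. This gives the formula for $a_i$, and $S=\sum_iw_ia_i$ gives the other. ■

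### C. Optimal Configuration

Proportional fairness maximizes

$$J=\sum_i\ln\frac{Nr_i}{\bar R_i^*}=\sum_i\big(\ln t_i-\ell_i(\varphi_i)\big).$$

Let $J^*$ be its supremum, and let $\Delta=J^*-J$ be the *gap* of an allocation. DOC's target is $t_i=1$, $\varphi_i=\theta_i$. It has $J=0$, so its gap is $J^*$.

With $\psi(t)=t-1-\ln t\ge0$, Eq. (5) gives

$$J=S(\mathbf w)-\omega-Q,\qquad Q:=\sum_i\big(\psi(t_i)+\ell_i(\varphi_i)\big). \tag{8}$$

**Theorem 1.** *For all $N$ and all channels, $0\le J^*\le1$. Every feasible allocation satisfies $Q\le11(1+\Delta)$.*

*Proof:* DOC's target is feasible because $S\ge0$, so $J^*\ge0$. By Lemma 2, $S=\sum_iw_ia_i\le\sum_it_i(1-e^{-\hat p_i})$. Substituting in Eq. (8) and using $\sum_i\hat p_i=1$,

$$J\le1-\sum_i\psi(t_ie^{-\hat p_i})\le1.$$

Since $J\ge-\Delta$ and $\psi(t)\ge t/2-\ln2$, this also gives $t_i\le10(1+\Delta)$. Then $S\le\sum_i\hat p_it_i\le10(1+\Delta)$, and $Q\le S-J$ finishes the proof. ■

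For $M$-regular channels, constants in $O(\cdot)$ depend only on $K$ and $M$, and $N$ is large in terms of them. From now on $a_i$ means $a_i(\boldsymbol\theta)$. Let

$$\ell_i^*=\max_\varphi\{a_i(\varphi-\theta_i)-\ell_i(\varphi)\},$$

attained at $\varphi_i^*$. Regularity and $a_i=O(1/N)$ give $\varphi_i^*=\theta_i+O(1/N)$ and $0\le\ell_i^*=O(N^{-2})$.

**Theorem 2.** *For $M$-regular channels, $J^*=m_2/(2m_1)+O(1/N)$, and every feasible allocation has $Q=O(\Delta+1/N)$. If $Q\le22$, then*

$$\Delta=\omega+\frac12\sum_i(t_i-1-a_i\theta_i)^2+\sum_i\big[\ell_i^*-a_i(\varphi_i-\theta_i)+\ell_i(\varphi_i)\big]+O\big((Q+1/N)^{3/2}\big). \tag{9}$$

*Proof:* Suppose $Q\le22$. The $t_i$ then lie in a fixed compact subset of $(0,\infty)$. Consequently $\|\mathbf t-\mathbf 1\|^2$, $\|\boldsymbol\varphi-\boldsymbol\theta\|^2$ and $\|\mathbf w-\boldsymbol\theta\|^2$ are $O(Q)$. Lemma 2 gives

$$S(\mathbf w)=S(\boldsymbol\theta)+\mathbf a\cdot(\mathbf w-\boldsymbol\theta)+O(Q/N). \tag{10}$$

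We also have

$$\mathbf a\cdot(\mathbf w-\boldsymbol\theta)=\sum_ia_i\big[\theta_i(t_i-1)+\varphi_i-\theta_i\big]+O(Q/N)$$

and $\sum_i\psi(t_i)=\|\mathbf t-\mathbf 1\|^2/2+O(Q^{3/2})$. Completing squares in Eq. (8) proves Eq. (9) with $\hat J-J$ in place of $\Delta$, where

$$\hat J=S(\boldsymbol\theta)+\sum_i\big(a_i^2\theta_i^2/2+\ell_i^*\big).$$

Consider the allocation $\varphi_i=\varphi_i^*$, $t_i=1/(1-a_i\varphi_i^*)$. It satisfies $\sum_it_i=N+\mathbf a\cdot\mathbf w$, and is feasible because convexity and homogeneity give $S(\mathbf w)\ge\mathbf a\cdot\mathbf w$. It has $Q=O(1/N)$, $\omega=O(N^{-2})$ and $t_i-1-a_i\theta_i=O(N^{-2})$. Hence

$$J^*\ge\hat J-O(N^{-3/2})\ge S(\boldsymbol\theta)-O(N^{-3/2}).$$

Now take any feasible allocation. If $\Delta\ge1$, Theorem 1 gives $Q\le22\Delta$. Otherwise $Q\le22$, and Eqs. (8) and (10), with $\|\mathbf a\|=O(N^{-1/2})$, give

$$Q\le\Delta+O\big(\sqrt{Q/N}+1/N\big).$$

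In both cases $Q=O(\Delta+1/N)$.

The two sums in Eq. (9) are nonnegative. Applying the expansion to allocations with $\Delta\le1/N$ therefore gives $J^*\le\hat J+O(N^{-3/2})$. This proves Eq. (9), and Eq. (7) gives the value of $J^*$. ■

In particular, DOC's gap on regular channels is at least $\lambda/2-O(1/N)$.

## III. DOR Algorithm

### A. Motivation

We first show that the gap cannot be closed completely. We use a standard envelope lemma [10].

**Lemma 3.** *Let $\{g_z\}$ be differentiable functions on an interval, with uniformly bounded derivatives. If $V(x)=\max_zg_z(x)$ is attained at $z(x)$, then $V$ is Lipschitz and $V'(x)=g'_{z(x)}(x)$ almost everywhere.*

*Proof:* $V$ inherits the common Lipschitz bound, and $V-g_{z(x)}$ has a minimum at $x$. ■

**Theorem 3.** *For every $N\ge2$ and $K>0$, no selfishness-proof algorithm has zero gap on all channels with at most two rates.*

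*Proof:* Suppose one does. Give stations $2,\dots,N$ the constant rate 1. Give station 1 the rates 1 and $\sigma\in[0,1]$, each with probability $1/2$. Then $L_1(q)=\min(q,\frac12)+\sigma(q-\frac12)^+$, and $0\le\partial_\sigma\ln L_1\le1$.

Among the operating points that station 1 can reach by imitation, the honest one maximizes both $\ln r_1$ and $\sum_i\ln r_i$. By Lemma 3, these two maxima have the same derivative in $\sigma$ almost everywhere. So $\sum_{j\ge2}\ln r_j$ does not depend on $\sigma$.

Write $o_i=p_i/(1-p_i)$, $P=\prod_j(1+o_j)$ and $D=P+K\sum_jo_jq_j$, so that $r_i=Ko_iL_i(q_i)/D$. Optimality in $o_i$ gives the equal-airtime condition

$$p_iP+Ko_iq_i=D/N. \tag{11}$$

Summing over $i$ yields $\sum_ip_i=1$.

For a constant-rate station, the derivative of the objective in $q_j$ is $1/q_j-NKo_j/D$. This is positive by Eq. (11), so $q_j=1$. Eq. (11) then forces all constant-rate stations to use the same probability $p$. For $j\ge2$ we obtain

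$$r_j=\frac{K}{N\big(K+(1-p)P\big)},\qquad \frac1{(1-p)P}=(N-1)p(1-p)^{N-2}.$$

Thus $r_j$ increases strictly with $p\in(0,1/(N-1))$, so $p$ does not depend on $\sigma$.

At $\sigma=1$ all stations have constant rates, so $p=1/N$. At $\sigma=0$ we therefore have $p_1=p$, while optimality requires $q_1\le1/2$. This contradicts Eq. (11). ■

### B. Rationale behind the Algorithm

Let $s=m_2/(2m_1)$. By Eq. (7),

$$Na_i=\frac{\theta_i-s}{m_1}+O(1/N). \tag{12}$$

Eq. (9) asks for two things. Station $i$ should receive the extra channel time $a_i\theta_i$, and its marginal reward for raising its share should be $a_i$.

Suppose a station may choose any share $\varphi$ and then receives the rebate $b(\varphi)/N$. The second requirement fixes $b'$, and distributing the whole surplus fixes the constant:

$$b(\varphi)=s+\frac{\varphi(\varphi/2-s)}{m_1}. \tag{13}$$

The first requirement then fails by

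$$b(\theta)-\theta b'(\theta)=\frac{m_2-\theta^2}{2m_1}. \tag{14}$$

This mismatch will determine the optimal gap. DOR approximates $b$ without knowing $m_1$ or $m_2$, and without letting any two stations influence each other's rebates.

### C. Algorithm Design

The seed puts the stations in a uniformly random order, and we number them accordingly. Let $s_0=\Phi_0=0$ and

$$s_i=\frac{\sum_{j\le i}\varphi_j^2}{2\sum_{j\le i}\varphi_j},\qquad \Phi_i=\frac iNs_i\in[0,\tfrac12].$$

Given the shares of its predecessors, station $i$ faces a *menu* $t_i(\varphi_i)$, defined by

$$t_i=1+\Phi_i-\Phi_{i-1}\quad(i<N),\qquad t_N=1-\Phi_{N-1}+S(w_1,\dots,w_{N-1},t_N\varphi_N). \tag{15}$$

The function $t\mapsto t-S(w_1,\dots,w_{N-1},t\varphi_N)$ has slope at least $1/e$ by Lemma 2, and is at most $1/2$ at $t=1/2$. So the last equation has a unique solution $t_N\ge1/2$, which is smooth in $\varphi_N$.

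Each station in turn chooses the smallest maximizer of $t_i(\varphi)G_i(\varphi)$. The rebates telescope, so $\omega=0$ whatever shares are chosen. Lemma 1 then supplies a configuration that all stations can compute.

No messages are needed. Each station announces its share by contending alone for one interval with the corresponding $q_i$. Afterwards, everyone uses the resulting configuration.

Punishments follow [15]. Suppose that in interval $\Theta$ the announcing station has no success or, after the announcements, the observed allocation differs from the agreed one. Honest stations then use $p_i=1$ for the next $\Theta$ intervals, ignore what they observe meanwhile, and resume where they stopped.

## IV. DOR Analysis

**Theorem 4.** *For $M$-regular channels, DOR has gap $O(1/N)$ for every order of the stations. Averaged over the order,*

$$E\Delta=\frac{m_4-m_2^2}{8m_1^2N}+O(N^{-3/2})\le\frac cN+O(N^{-3/2}),\qquad c=\frac{(1-\lambda^2)^2}{32\lambda}. \tag{16}$$

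*Proof:* For $i<N$, Eq. (15) reads

$$N\big(t_i(\varphi)-1\big)=s_{i-1}+\frac{i\,\varphi(\varphi/2-s_{i-1})}{\varphi+\sum_{j<i}\varphi_j}. \tag{17}$$

The denominator is at least $i\lambda$. Hence $t_i-1$, $t_i'$ and $t_i''$ are uniformly $O(1/N)$.

For the last station, Eq. (7) shows that $t_N=1$ satisfies Eq. (15) up to $O(1/N)$. The slope bound gives $t_N=1+O(1/N)$. Implicit differentiation and Eq. (7) give $t_N'=O(1/N)$.

Since station $i$ could have chosen $\theta_i$,

$$\frac{(\varphi_i-\theta_i)^2}M\le\ell_i(\varphi_i)\le\ln\frac{t_i(\varphi_i)}{t_i(\theta_i)}=O\big(|\varphi_i-\theta_i|/N\big).$$

So $\varphi_i=\theta_i+O(1/N)$ and $\ell_i(\varphi_i)=O(N^{-2})$. It follows that $Q=O(1/N)$ and that each summand in Eq. (9) is $O(N^{-2})$. This proves the first claim.

For $1<i<N$, let $\xi_i$ be $1/i$ plus the absolute errors made in estimating $m_1$ and $m_2$ from $\theta_1,\dots,\theta_{i-1}$. Put $\xi_1=\xi_N=1$. The variance bound for sampling without replacement gives $\sum_iE\xi_i=O(\sqrt N)$. By Eqs. (13) and (17), uniformly in $\varphi$,

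$$N(t_i-1)=b+O(\xi_i),\qquad N(\ln t_i)'=b'+O(\xi_i).$$

Together with Eqs. (12) and (14), this gives

$$t_i-1-a_i\theta_i=\frac{m_2-\theta_i^2}{2m_1N}+O(\xi_i/N).$$

Station $i$ could also have chosen $\varphi_i^*$. Its term in the second sum of Eq. (9) is therefore at most

$$\int_{\varphi_i^*}^{\varphi_i}\big((\ln t_i)'-a_i\big)\,d\varphi=O(\xi_i/N^2),$$

since both endpoints are within $O(1/N)$ of $\theta_i$. Summing over $i$ proves the equality in Eq. (16).

For the inequality, $\theta_i\in[\lambda,1]$ implies

$$m_4-m_2^2\le(1-m_2)(m_2-\lambda^2),\qquad (1+\lambda)m_1\ge m_2+\lambda.$$

The arithmetic-geometric mean inequality gives $4\lambda(1-m_2)(m_2-\lambda^2)\le(1-\lambda)^2(m_2+\lambda)^2$. Combining the three bounds yields $c$. ■

All three bounds are equalities for the distribution with mass $\lambda/(1+\lambda)$ at 1 and the rest at $\lambda$.

## V. Game Theoretic Analysis

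### A. Deviations from DOR

**Theorem 5.** *Fix any channels and any order, and let a proper subset of the stations play arbitrary coordinated strategies while the others follow DOR. The first member of the subset gains nothing. In particular, DOR is selfishness-proof.*

*If each station $i<N$ has a unique best share on its honest menu, then a gain for one member implies a loss for another.*

*Proof:* During punishments an honest station contends in every slot, so the members receive nothing. At most $1+\log_2T$ of the first $T$ intervals trigger a punishment. Hence the members' payoffs are zero if the announcements never finish. Otherwise they are bounded by their throughputs in the agreed allocation.

The predecessors of the first member are honest, so it faces its honest menu. Its honest share is already optimal on that menu.

For the second claim, suppose some member gains. Then some announcement differs from the one made when everyone is honest. The first station to differ is a member and faces its honest menu. It is not station $N$, since that would leave the other throughputs unchanged and could not help station $N$. By uniqueness it strictly loses. ■

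Uniqueness holds for large $N$ on a compact range of Rayleigh SNRs. Bounded densities make $\ln G_i$ uniformly strongly concave, while $(\ln t_i)''=O(1/N)$.

### B. Lower Bound with a Single Selfish Station

Consider channels indexed by their preferred share $\theta\in I=[\alpha,\beta]\subset(\lambda,1)$, where $\alpha<\beta$, and write $\ell(\varphi,\theta)$. We call the family *smooth* if:

- its members are $M$-regular for a common $M$;
- $\partial_\theta\ell$ exists and is bounded on $[\lambda,1)\times I$;
- $\ell$ is three times continuously differentiable near the diagonal $\varphi=\theta$.

Put $\kappa(\theta)=\partial_\varphi^2\ell(\theta,\theta)\ge2/M$. Both $\ell$ and $\partial_\varphi\ell$ vanish on the diagonal, so

$$-\partial_\theta\ell(\varphi,\theta)=\kappa(\theta)(\varphi-\theta)+O\big((\varphi-\theta)^2\big). \tag{18}$$

We use two examples.

*Rayleigh family.* With Shannon rates and mean SNR $\rho$, the function $L$ is analytic in $(q,\rho)\in(0,1)\times(0,\infty)$, with $L''<0$ and $0\le\partial_\rho\ln L\le1/\rho$. The preferred share is analytic in $\rho$ and lies in $(\lambda,1)$. It tends to $\lambda$ as $\rho\to\infty$, because $R/\ln\rho$ tends to a constant in mean. It is therefore not constant, and every SNR interval has a subinterval that forms a smooth family.

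*Flat family.* For any $I$, any $\beta'\in(\beta,1)$ and any constant $0<\kappa<1/2$, let

$$G_\theta(\varphi)=\Big(1-\frac\kappa2\big(\min(\varphi,\beta')-\theta\big)^2\Big)\min\Big(1,\frac{1-\varphi}{1-\beta'}\Big).$$

This function is concave and vanishes at 1. Moreover, $G_\theta-\varphi G_\theta'$ is positive, bounded and nondecreasing in $\varphi$. As a function of $q$, it is thus the decreasing quantile function of a rate distribution that yields $G_\theta$. The family is smooth, with $M=2/\kappa$ and $\kappa(\theta)=\kappa$.

**Theorem 6.** *Draw the channels independently from a smooth family, using a continuous positive density $f$ on $I$ with moments $\mu_k$. Put*

$$v=\mu_4-\mu_2^2,\qquad h(\theta)=\int_\alpha^\theta(\mu_2-x^2)f(x)\,dx.$$

*Suppose that no station can raise its expected payoff by imitation, the expectation being over the other channels and the seed. Then*

$$\liminf_{N\to\infty}N\,E\Delta\ \ge\ \frac{v^2}{8\mu_1^2\big(v+\int_I\kappa h^2/f\big)}. \tag{19}$$

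*Proof:* Constants may now depend on the family and on $f$. We may assume the lower limit is finite, and pass to a subsequence attaining it. Theorem 2 gives $EQ=O(1/N)$.

Let $V_i(\theta)=E[t_ie^{-\ell(\varphi_i,\theta)}\mid\theta_i=\theta]$, reading the integrand as zero when $\varphi_i=1$. Imitation is unprofitable and $t_i\le eN$, so Lemma 3 gives

$$V_i'(\theta)=-E\big[t_ie^{-\ell}\,\partial_\theta\ell\mid\theta_i=\theta\big].$$

Since $h(\alpha)=h(\beta)=0$, we have $\int_I\big(h'(V_i-1)+hV_i'\big)=0$.

The bounds $t\le2\psi(t)+2$ and $|t-1|=O(\sqrt{\psi(t)}+\psi(t))$, together with regularity and Eq. (18), give uniformly

$$te^{-\ell}-1=t-1+O(\psi(t)+\ell),\qquad -te^{-\ell}\partial_\theta\ell=\kappa(\theta)(\varphi-\theta)+O(\psi(t)+\ell).$$

Below, a subscript $i$ on $h$, $h'$, $f$ or $\kappa$ means evaluation at $\theta_i$. Summing over the stations,

$$E\sum_i\frac{h_i'(t_i-1)+h_i\kappa_i(\varphi_i-\theta_i)}{f_i}=O(EQ)=O(1/N). \tag{20}$$

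Define

$$X_i=t_i-1-a_i\theta_i,\qquad Y_i=\kappa_i(\varphi_i-\theta_i)-a_i,\qquad Z=\sum_i\frac{h_i'X_i+h_iY_i}{f_i}.$$

By Eqs. (12) and (20), the law of large numbers and bounded convergence,

$$EZ\to-\frac1{\mu_1}\int_I\Big(\theta-\frac{\mu_2}{2\mu_1}\Big)(\theta h)'=\frac1{\mu_1}\int_I\theta h=\frac v{2\mu_1}. \tag{21}$$

Let $B$ be the event $\Delta>N^{-1/4}$, whose probability tends to zero. Since $|Z|=O(1+\sqrt{NQ}+Q)$, the Cauchy–Schwarz inequality gives $E[|Z|1_B]\to0$.

Outside $B$ we have $Q=O(N^{-1/4})$, so Eq. (9) applies. Taylor expansion gives

$$\ell_i(\varphi_i)=\frac{\kappa_i}2(\varphi_i-\theta_i)^2+O(|\varphi_i-\theta_i|^3).$$

Testing $\varphi=\theta_i+a_i/\kappa_i$ gives $\ell_i^*\ge a_i^2/(2\kappa_i)-O(N^{-3})$. Hence, outside $B$,

$$\sum_i\Big(X_i^2+\frac{Y_i^2}{\kappa_i}\Big)\le2\Delta+O(N^{-1/8})(\Delta+1/N).$$

A second use of Cauchy–Schwarz yields

$$\big(E[Z1_{B^c}]\big)^2\le N\Big(\int_I\frac{h'^2+\kappa h^2}f\Big)\big(2E\Delta+o(1/N)\big).$$

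As $\int_Ih'^2/f=v$, Eq. (21) proves the theorem. ■

**Corollary 1.** *Let $\Delta_N(M)$ be the infimum, over algorithms that are selfishness-proof on $M$-regular channels, of the worst-case expected gap on those channels. Then*

$$\lim_{M\to\infty}\liminf_{N\to\infty}N\Delta_N(M)=\lim_{M\to\infty}\limsup_{N\to\infty}N\Delta_N(M)=\frac{(1-\lambda^2)^2}{32\lambda}.$$

*For Rayleigh fading with SNRs in any nondegenerate compact subinterval of $(0,\infty)$, the corresponding optimal gap is $\Theta(1/N)$.*

*Proof:* Theorems 4 and 5 give the upper bounds. Theorem 6 with the Rayleigh family gives the last lower bound. For the constant, use the flat family and let $\kappa\to0$, so that Eq. (19) tends to $v/(8\mu_1^2)$. Then let $I$ and $f$ approach the two-point distribution described after Theorem 4. ■

### C. Pairs That Pool Their Gains

Under DOR, an early station may accept a small loss in order to give later stations a gain. The aggregate guarantee in [1, Theorem 7] limits such trades, and we now determine what a guarantee of this kind costs.

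For $N\ge3$, call an algorithm *pooling-proof* if it is selfishness-proof, its operating points starve no station, and no pair can increase the product of its payoffs by deviating.

Let $\mathrm{DOC}_N$ use the announcements and punishments of Section III with the fixed menus $t_i(\varphi)=1/(1-\epsilon_N\varphi)$. These are feasible by Lemma 2. By Eq. (6), they give the success probability $1/e_N$, so the operating point is DOC's target with $e$ replaced by $e_N$. No menu depends on another station. The proof of Theorem 5 therefore applies to every member of a coalition, and $\mathrm{DOC}_N$ is pooling-proof.

**Theorem 7.** *Let $N\ge3$.*

*(a) If an algorithm is pooling-proof on a smooth family, each station's throughput depends only on its own channel and the seed. If the algorithm also configures all stations identically whenever all channels coincide, no station receives more than under $\mathrm{DOC}_N$.*

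*(b) For any pooling-proof algorithm on a smooth family and any $N$ channels from that family, some assignment of these channels to the stations has expected gap at least*

$$\frac{m_2-m_1^2}{2m_1}-O(1/N).$$

*On $M$-regular channels, the gap of $\mathrm{DOC}_N$ is at most $(m_2-m_1^2)/(2m_1)+O(1/N)$.*

*(c) Over all channels, regular or not, the optimal worst-case expected gap of pooling-proof algorithms tends to $(1-\sqrt\lambda)^2/2$, and $\mathrm{DOC}_N$ attains this limit.*

*Proof:* (a) Fix the seed and all channels except that of station $i$, and let $U_k=\ln(Nr_k/\bar R_k^*)$. Among the imitations of station $i$, honesty maximizes both $U_i$ and $U_i+U_j$. By Lemma 3, both maxima have derivative $-\partial_\theta\ell(\varphi_i,\theta_i)$ almost everywhere. So $U_j$ does not depend on $\theta_i$, and we can write $U_j(\theta_j)$.

For the second claim, evaluate $U_j(\theta_j)$ in the network where all channels equal that of $j$. The $w_k$ are equal there, so Lemmas 1 and 2 give $t_j\le1/(1-\epsilon_N\varphi_j)$.

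(b) Theorem 2, applied to identical channels, gives $\sum_jU_j(\theta)\le\theta/2+O(1/N)$. The average of $J$ over all assignments is therefore at most $m_1/2+O(1/N)$, whereas $J^*=m_2/(2m_1)+O(1/N)$. Under $\mathrm{DOC}_N$ each station can choose $\theta_i$, so

$$J\ge\epsilon_N\sum_i\theta_i=m_1/2+O(1/N).$$

(c) Take any channels and a feasible allocation with $\Delta\le1/N$. Theorem 1 gives $Q\le22$, hence $\|\mathbf t-\mathbf 1\|=O(1)$. Under $\mathrm{DOC}_N$ each station could choose the share $\varphi_i$ of this allocation. So the allocation improves on $\mathrm{DOC}_N$ by at most

$$\sum_i\ln\big(t_i(1-\epsilon_N\varphi_i)\big)\le S(\mathbf w)-\epsilon_N\sum_iw_i=\frac{n_2-n_1^2}{2n_1}+O(N^{-1/2}),$$

where $n_k=\frac1N\sum_i\varphi_i^k$ and we used Eq. (7). Finally,

$$\frac{n_2-n_1^2}{2n_1}\le\frac{(1-n_1)(n_1-\lambda)}{2n_1}\le\frac{(1-\sqrt\lambda)^2}2.$$

Equality holds for the distribution on $\{\lambda,1\}$ with mean $\sqrt\lambda$. Approximating it within a flat family and applying (b) gives the matching lower bound. ■

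## VI. Performance Evaluation

The table evaluates the leading terms proved above for $K=10$, the value used in [1]. The last column takes equal numbers of Rayleigh stations with SNRs 1 and 4, as in [1]. Their preferred shares are about $0.386$ and $0.339$. The entries are asymptotic terms for regular channels, not simulations or finite-$N$ values.

| Algorithm | Leading term of the gap | Supremum of this term | SNRs 1 and 4 |
|---|---|---|---|
| DOC | $m_2/(2m_1)$ | $0.5$ | $0.18$ |
| $\mathrm{DOC}_N$ | $(m_2-m_1^2)/(2m_1)$ | $0.145$ | $8\times10^{-4}$ |
| DOR | $(m_4-m_2^2)/(8m_1^2N)$ | $0.133/N$ | $3\times10^{-4}/N$ |

These gaps are totals over all stations. In the scenario of [1] the preferred shares are close, and replacing $e$ by $e_N$ already removes nearly all of the leading term. Rebates matter when the stations fade in very different ways.

## VII. Conclusions

The fixed success probability in DOC is more than an analytical convenience. With private channel statistics, the exact optimum cannot be enforced. If pairs can pool their gains, a fixed success probability is asymptotically optimal in the worst case. Without pooling, sequential rebates reduce the gap on regular channels by a factor of order $N$, and their constant cannot be improved uniformly over regular classes.

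Our enforcement scheme relies on noiseless measurements, and we have not designed a feedback controller for the DOR operating point. We also leave open the optimal gap without pooling when no regularity is assumed.
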